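# Trading Samples for Time in the Improper Learning of Deep Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study improper learning of rectifier networks with bounded weights, arbitrary width, and any fixed depth and input dimension $d$, under arbitrary distributions. For $d\le3$, excess risk $\epsilon$ is reached in polynomial time from $O(\epsilon^{-2})$ examples. For $d\ge4$ and every $a\in[0,2]$, it is reached in time $\mathrm{poly}(1/\epsilon)\exp(O(\epsilon^{-a}))$ from $O(\epsilon^{-s(a)-\eta})$ examples, where $s(a)=d/2-a(d-4)/4$ and $\eta>0$ is arbitrary. For sufficiently large constant depth, this whole trade-off is optimal for statistical query algorithms. Under the Learning with Errors assumption, the polynomial-time exponent $d/2$ is optimal for all algorithms, already with three hidden layers.

## Contents

1. Introduction
2. Learning Rectifier Networks
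3. Local Structure of Rectifier Networks
4. The Tree Method for Improper Learning
5. Optimality of the Trade-off
6. Discussion

# 1 Introduction

An improper learning algorithm competes with a class of networks without having to output a network. It can therefore optimize over a larger, convex class, but a larger class may need more data. This paper determines how much more data is needed for deep rectifier networks in fixed dimension.

De Mol [18, Theorem 4.10] used a wavelet kernel to learn rectifier networks with one input, one hidden layer and weight bound $L$. The method runs in polynomial time and uses $O(L^4\epsilon^{-2}\log(1/\delta))$ examples. The extensions to several inputs and to several layers were left open.

We make both extensions. For $k$ hidden layers put $\Lambda=L^{k+1}/\epsilon$. In dimension $d\le3$ we keep polynomial time and the sample size $O(\Lambda^2\log(1/\delta))$ at every fixed depth. In higher dimension we obtain a family of algorithms with

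$$\text{time}\quad \mathrm{poly}(\Lambda)\,e^{O(\Lambda^a)},\qquad\text{sample size}\quad O(\Lambda^{s(a)+\eta}),\qquad s(a):=\frac d2-\frac{a(d-4)}4 .$$

As $a$ increases from $0$ to $2$, the exponent $s(a)$ falls from $d/2$ to the statistical limit $2$. We also prove matching lower bounds.

The main idea is that on a suitably shaped small cell, a deep network is an affine function plus a network with much smaller weights. Exhaustive search is cheap for this local network, and the size of the cells sets the balance between data and computation.

Chapter 2 contains definitions and earlier results. Chapter 3 describes networks locally, and Chapter 4 turns this description into an algorithm and proves the main result, Theorem 4.3. The lower bounds are in Chapter 5.

# 2 Learning Rectifier Networks

In this chapter we define the learning problem and compare our results with what is known.

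## 2.1 Definitions

Let $\sigma(z)=\max(0,z)$ and let $B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $V_0$ be the set of affine functions whose gradient lies in $B$, and let

$$V_{k+1}=\Big\{b+\sum_{j=1}^n c_j\sigma(z_j):\ n\ge1,\ z_j\in V_k,\ b\in\mathbb R,\ \sum_j|c_j|\le1\Big\}.$$

Each $V_k$ is convex, symmetric and closed under adding constants, and its elements are $1$-Lipschitz. On any bounded set we have $V_k\subset V_{k+1}$, because $z=\sigma(z+b)-b$ for large $b$.

Put $R=L^{k+1}$. Our hypothesis class is

$$\mathcal N_{k,d,L}=\{Rf:\ f\in V_k,\ |f(0)|\le1\}.$$

By homogeneity of $\sigma$, these are the networks with $k$ hidden layers whose incoming weight vectors have $\ell_2$-norm at most $L$ in the first layer and $\ell_1$-norm at most $L$ afterwards, and whose output at the origin lies in $[-R,R]$. Widths and biases are otherwise unrestricted. The class in [18, Theorem 4.10] is contained in $\mathcal N_{1,1,L}$.

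Examples $(x,y)$ are drawn independently from an arbitrary distribution with $x\in[-1,1]^d$. The loss $\ell(\cdot,y)$ is convex and $1$-Lipschitz, its values and subgradients can be computed efficiently, and $\mathbb E|\ell(0,y)|<\infty$. The goal is a predictor $\hat f$ with

$$\mathbb E\,\ell(\hat f(x),y)\le\inf_{f\in\mathcal N_{k,d,L}}\mathbb E\,\ell(f(x),y)+\epsilon.\tag{1}$$

We assume $\Lambda=R/\epsilon\ge2$. Unless stated otherwise, constants $C$ and the degrees of polynomials may depend on $d,k,a,\eta$. They never depend on $L,\epsilon,\delta$, the widths or the distribution.

## 2.2 Overview of earlier work

Without a limit on computation, $O(\Lambda^2)$ examples suffice at fixed depth [14]. This order is already necessary for choosing between the two constants $\pm R$. For one hidden layer and fixed $d$, the convex formulation of Bach [3] attains it in polynomial time. Our contribution concerns $k\ge2$.

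One line of work seeks polynomial dependence on $d$. The recursive kernel of Zhang, Lee and Jordan [23] handles activation functions with a power series. Goel, Kanade, Klivans and Thaler [13] adapted the approach to rectifiers, with time and sample size exponential in $1/\epsilon$ for one hidden layer and larger for more layers. Zhang, Lee, Wainwright and Jordan [24] use few examples, but take time exponential in a power of $\Lambda$ that grows with the depth.

For fixed $d$, polynomial time can be obtained by learning a nonparametric class that contains the networks. Lipschitz functions give sample size $\Lambda^d$ for $d\ge3$; see for instance [17]. The closest work is by Siahkamari, Gangrade, Kulis and Saligrama [21]. They observe that rectifier networks are differences of convex functions, and they fit such differences by convex programming from $\tilde O(\Lambda^{(d+4)/2})$ examples.

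Combining their program with Bronshtein's entropy bound [5] and chaining is another route to our endpoint $a=0$. That route cannot go further, because Lipschitz convex functions shatter order $\Lambda^{d/2}$ points at scale $\epsilon$. For $a>0$ and $d\ge5$ our sample size lies below this barrier.

Cryptographic lower bounds for networks are known when the dimension grows [8, 10, 23]. A trade-off between data and time was established for sparse halfspaces in [9]. In our lower bounds the dimension is constant.

# 3 Local Structure of Rectifier Networks

We first bound the local weights of a network by second differences of a single convex function. We then find cells on which these differences are small. Finally we discretize the local networks.

## 3.1 Localization

Let $\omega=3\sqrt d$. For a function $g$ on $\mathbb R^d$ and an invertible affine map $A$, define

$$\Gamma(g,A)=\sum_{j=1}^d\big[g(A(\omega e_j))+g(A(-\omega e_j))-2g(A(0))\big].$$

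This quantity is linear in $g$, zero for affine $g$ and nonnegative for convex $g$. It satisfies $\Gamma(g,A\circ A')=\Gamma(g\circ A,A')$.

**Lemma 3.1.** *If $g$ is convex and $\alpha$ is a supporting affine function at $A(0)$, then $0\le g-\alpha\le\Gamma(g,A)$ on $A(3B)$. If $\Phi+f$ and $\Phi-f$ are convex, then $f$ is within $\Gamma(\Phi,A)$ of an affine function on $A(3B)$.*

*Proof.* The values of $g-\alpha$ at the points $A(\pm\omega e_j)$ are nonnegative and sum to $\Gamma(g,A)$. The convex hull of these points contains $A(3B)$, which proves the first claim. For the second, apply the first to both terms of $f=\frac12(\Phi+f)-\frac12(\Phi-f)$. □

The next lemma refines the difference-of-convex representation in [21]. It shows that the error of the affine approximation is itself a small network.

**Lemma 3.2.** *For every $f\in V_k$ there is a convex function $\Phi$, with Lipschitz constant bounded in terms of $k$, such that $\Phi\pm f$ are convex and the following holds. For every invertible affine $A$ there are an affine $\alpha$ and a $g\in V_k$ with*

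$$f\circ A=\alpha+\Gamma(\Phi,A)\,g\quad\text{on }B.$$

*Proof.* For $k=0$ take $\Phi=0$. Suppose that $\Phi$ works for $z\in V_k$, and put $u=\sigma(z)$ and $\Psi=2\Phi+u$. The function $\Phi+u=\max(\Phi+z,\Phi)$ is convex. Hence $\Psi\pm u$ and $\Psi-\Phi$ are convex.

Fix $A$, compose all functions with it, and write $\gamma=\Gamma(\Psi,A)\ge\Gamma(\Phi,A)$. We claim that on $B$ the function $u$ is affine up to an element of $10\gamma V_{k+1}$. If $\gamma=0$, this follows from Lemma 3.1. If $z$ has no zero in $B$, then $u=z$ or $u=0$ on $B$, and the claim follows from the inductive hypothesis.

So let $\gamma>0$ and $z(x_0)=0$ with $x_0\in B$. By Lemma 3.1, both $z$ and $u$ are within $\gamma$ of affine functions on $3B$. Let $\beta$ be the affine function for $z$, and let $v$ be a unit vector along $\nabla\beta$. Then

$$|\nabla\beta|-2\gamma\le z(x_0+v)\le u(x_0+v)+u(x_0-v)-2u(x_0)\le4\gamma .$$

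Thus $|\nabla\beta|\le6\gamma$, and $|z(x)-z(0)|\le8\gamma$ on $B$. By induction, $z=\alpha+\gamma g$ on $B$ with $\alpha$ affine and $g\in V_k$. Since $g$ is $1$-Lipschitz, $|\nabla\alpha|\le9\gamma$. Therefore $z\in10\gamma V_k$ and $u\in10\gamma V_{k+1}$ on $B$, which proves the claim.

For $f=b+\sum_jc_j\sigma(z_j)$, construct $\Psi_j$ from $z_j$ as above. The function $10\sum_j|c_j|\Psi_j$ has the required properties, because $V_{k+1}$ is convex and symmetric. The Lipschitz constants satisfy $C_{k+1}\le10(2C_k+1)$. □

## 3.2 Templates of ellipsoids

A *template* is a finite list of invertible affine maps $A$ with $A(\omega B)\subset2B$, such that the ellipsoids $A(B)$ cover $B$. The following lemma is a version for functions of the covers by Macbeath ellipsoids of Arya, da Fonseca and Mount [2]. We prove it using Caffarelli's centered sections [6].

**Lemma 3.3.** *There is a constant $C_0=C_0(d)$ such that for every $0<h\le1/2$ there is a finite family of templates, each with at most $C_0h^{-d}$ members, with the following property. For every convex $g$ on $\mathbb R^d$, one of the templates satisfies*

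$$\Gamma(g,A)\le C_0h^2\,\Gamma(g,\mathrm{id})\quad\text{for all its members }A.$$

*Proof.* In this proof constants depend only on $d$. If $\Gamma(g,\mathrm{id})=0$, every template works. Otherwise we rescale to $\Gamma(g,\mathrm{id})=1$ and subtract an affine function so that $0\le g\le1$ on $3B$. Subgradients at points of $2B$ then have norm at most one. Only the values on $2B$ enter $\Gamma(g,A)$, so we may replace $g$ outside $2B$ by a convex $1$-Lipschitz extension. Put $\varphi(y)=g(y)+|y|^2/2$.

*Sections.* For $x\in B$ the function

$$p\mapsto\int\sigma\big(h^2+\varphi(x)+\langle p,y-x\rangle-\varphi(y)\big)\,dy$$

is finite and differentiable, and tends to infinity with $|p|$. Let $p_x$ be a minimizer and set

$$\psi_x(y)=\varphi(y)-\varphi(x)-\langle p_x,y-x\rangle,\qquad S_x=\{\psi_x\le h^2\},\qquad M_x=(S_x-x)\cap(x-S_x).$$

The gradient at $p_x$ is $\int_{S_x}(y-x)\,dy$, so $x$ is the centroid of $S_x$. By Minkowski's centroid inequality, $x-(y-x)/d\in S_x$ whenever $y\in S_x$. Together with convexity and $\psi_x(x)=0$, this gives

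$$S_x-x\subset dM_x\qquad\text{and}\qquad\psi_x\ge-dh^2\ \text{ on }\mathbb R^d.\tag{2}$$

Evaluating (2) at unit distance from $x$ in the direction of $p_x$ gives $|p_x|\le d+3$. For $v\in M_x$ we also have

$$|v|^2\le\psi_x(x+v)+\psi_x(x-v)\le2h^2.\tag{3}$$

*Comparing sections.* Divide $B$ into at most $Ch^{-d}$ classes such that $|p_x-p_{x'}|\le h$ within each class. For $x,x'$ in one class,

$$\psi_x(x')=\langle p_{x'}-p_x,x'-x\rangle-\psi_{x'}(x)\le h|x'-x|+dh^2 .$$

Strong convexity at the midpoint of $x$ and $x'$ gives $-dh^2\le\psi_x(x')/2-|x'-x|^2/8$. Hence $|x'-x|\le Ch$. For $y\in S_x$, it follows from (2) and (3) that

$$\psi_{x'}(y)=\psi_x(y)-\psi_x(x')+\langle p_x-p_{x'},y-x'\rangle\le Ch^2 .$$

By convexity and (2), $S_x-x'\subset C'M_{x'}$ for some constant $C'$. In particular, $x-x'\in C'M_{x'}$ and $M_x\subset C'M_{x'}$.

*The cover.* Fix $x_0$ in a class and let $c=(2C'\omega\sqrt d)^{-1}$. Choose a maximal subset of the class that is $c$-separated in the norm with unit ball $M_{x_0}$. The class lies in $x_0+C'M_{x_0}$, so by comparison of volumes this subset has at most $C$ points.

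For each chosen point $x$, John's theorem gives a centered ellipsoid $E$ with $E\subset M_x\subset\sqrt dE$. Take $A$ with $A(\omega B)=x+E$. Then $A(B)\supset x+2cM_{x_0}$, so these ellipsoids cover the class. By (3), $A(\omega B)$ lies in the interior of $2B$, and

$$\Gamma(g,A)\le\Gamma(\psi_x,A)\le2dh^2 .$$

The inclusions have room to spare, so we may make the maps rational at the cost of adding $h^2$ to this bound.

*Finiteness.* By the Arzelà–Ascoli theorem, the normalized functions $g$ have a finite $h^2$-net in the supremum norm on $2B$. Keep one template for each element of the net. Passing to the nearest element changes $\Gamma(g,A)$ by at most $4dh^2$. □

## 3.3 Dictionaries for the local networks

We discretize $V_k$ by applying Maurey's sampling argument at every scale, as in entropy bounds for convex hulls [7]. This keeps the power of the accuracy independent of the depth.

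**Lemma 3.4.** *There is a constant $C_1$ such that for every integer $I\ge0$ there are finite sets $D_0,\dots,D_I$ of functions $B\to[-1,1]$ with*

$$\log|D_i|\le C4^i(I+1)^{C_1}$$

*and the following property. Every $g\in V_k$ with $g(0)=0$ is within $2^{1-I}$ on $B$ of a sum $\sum_{i=0}^I3\cdot2^{-i}\phi_i$ with $\phi_i\in D_i$. The sets can be listed in time $\exp(C4^I(I+1)^{C_1})$.*

*Proof.* Let $Z\subset B$ be a $2^{-I}$-net of size at most $C2^{dI}$. We work in the supremum norm on $Z$. Write $V_p^0=\{g\in V_p:g(0)=0\}$. For $p\le k$ and $0\le i\le I+2(k-p)$, we construct a $2^{-i}$-net $U_{p,i}$ for $V_p^0$ with $\log|U_{p,i}|\le C4^i(I+1)^C$. For $p=0$ we put the gradients on a grid.

Every $g\in V_{p+1}^0$ is a convex combination $g=\mathbb Eu$ of functions $u=\pm(\sigma(z+b)-\sigma(b))$ with $z\in V_p^0$. Since $|z|\le1$ on $B$, we may assume $|b|\le1$. Let $W_j$ be the set of such expressions with $z\in U_{p,j}$ and $b\in2^{-j}\mathbb Z\cap[-1,1]$, and let $W_{-1}=\{0\}$. Each $u$ is within $2^{1-j}$ of some $u_j\in W_j$. Therefore

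$$\Big\|g-\sum_{j=0}^{i+2}\mathbb E(u_j-u_{j-1})\Big\|\le2^{-i-1},\qquad\|u_j-u_{j-1}\|\le6\cdot2^{-j}.$$

By Hoeffding's inequality and a union bound over $Z$, the $j$-th expectation is within $2^{-i-1}/(i+3)$ of an average of

$$n_j=\lceil C4^{i-j}(I+1)^3\rceil$$

elements of $W_j-W_{j-1}$. Let $U_{p+1,i}$ consist of all sums over $j$ of such averages. Then

$$\log|U_{p+1,i}|\le\sum_{j=0}^{i+2}n_j\log(|W_j||W_{j-1}|)\le C4^i(I+1)^{C},$$

with a larger constant. This completes the induction.

Put $U_{k,-1}=\{0\}$. Let $D_i$ consist of those elements of $\frac{2^i}3(U_{k,i}-U_{k,i-1})$ that have norm at most one. Telescoping gives error at most $2^{-I}$ on $Z$. Extend each function to $B$ by its value at the nearest point of $Z$. This adds at most $2^{-I}$ to the error, because $g$ is $1$-Lipschitz. Every step is an explicit enumeration, which gives the time bound. □

# 4 The Tree Method for Improper Learning

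The method in [18] expands a network in one wavelet basis and weights the scales geometrically. We also weight the scales geometrically, but the right cells now depend on the unknown network. We therefore optimize over mixtures of all partitions that the templates can generate. Replacing the loss by $\ell(R\,\cdot,y)/R$, we assume in the proofs that $R=1$.

## 4.1 The convex class

Fix a constant $h$, to be chosen later, and put $\theta=C_0h^2$ and $m=C_0h^{-d}$. We require $\theta\le1/2$ and $m\ge2$. Let $J$ be the number of templates in Lemma 3.3. They depend only on $d$ and $h$ and are built into the algorithm.

We define a tree of depth $T$ in which each node $K$ has an affine map $A_K$ and a cell $X_K\subset A_K(B)$. The root has map $x\mapsto dx$ and cell $[-1,1]^d$. A node $K$ of depth less than $T$ has one child for each member $A$ of each template. The map of this child is $A_K\circ A$. Its cell consists of the points of $X_K$ that lie in $A_K(A(B))$ and in no earlier ellipsoid of the same template.

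A *selection* chooses one template at the root, then one at each resulting child, and so on. Its nodes of depth $p$ number at most $m^p$, and their cells partition the cube. There are at most $J^{m^p}$ ways to make the choices that lead to depth $p$.

A *flow* consists of nonnegative numbers $\pi_K$ and $\pi_{K,j}$ satisfying the following conditions. The root has $\pi_K=1$, every internal node has $\sum_{j=1}^J\pi_{K,j}=\pi_K$, and every child $K'$ of $K$ from template $j$ has $\pi_{K'}=\pi_{K,j}$. Choosing template $j$ with probability $\pi_{K,j}/\pi_K$ shows that each flow is a mixture of selections.

Next we define *blocks* $\beta$, each with a depth $p_\beta$, a dictionary $\mathcal D_\beta$ and a weight $w_\beta$. Let $C_2$ be a sufficiently large constant.

- For $p=0,\dots,T$ there is a block with depth $p$, dictionary $\{1,x_1,\dots,x_d\}$ and weight $C_2\theta^p$.
- For $i=0,\dots,I$ there is a block with depth $T$, dictionary $D_i$ and weight $C_2\theta^T2^{-i}$.

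Let $\mathcal H$ be the set of functions

$$\sum_\beta\ \sum_{K\text{ of depth }p_\beta}\ \sum_{\phi\in\mathcal D_\beta}c_{\beta,K,\phi}\,\mathbf 1_{X_K}\cdot(\phi\circ A_K^{-1}),\qquad\text{where }\sum_\phi|c_{\beta,K,\phi}|\le w_\beta\pi_K\tag{4}$$

for some flow $\pi$. The function is linear in $c$, and $(c,\pi)$ ranges over an explicit polytope. At each depth, the numbers $\pi_K$ of the cells containing a given point sum to one. Hence every function in $\mathcal H$ is bounded by $\sum_\beta w_\beta\le4C_2$.

**Lemma 4.1.** *Every $f\in V_k$ with $|f(0)|\le1$ is uniformly within $C_2\theta^T2^{-I}$ of an element of $\mathcal H$ on the cube.*

*Proof.* Take $\Phi$ from Lemma 3.2 and write $\Gamma_K=\Gamma(\Phi,A_K)$. At the root, $\Gamma_K\le C$. Applying Lemma 3.3 to $\Phi\circ A_K$ at successive nodes gives a selection with $\Gamma_K\le C\theta^p$ at depth $p$. Let $\pi$ be the corresponding flow of zeros and ones.

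By Lemma 3.1 there are affine functions $\alpha_K$ with $|f-\alpha_K|\le\Gamma_K$ on $A_K(3B)$. At the root, $|\alpha_K|\le C$ on $A_K(B)$. If $K$ has depth $p$ and parent $K'$, then $A_K(B)\subset A_{K'}(2B)$, so $|\alpha_K-\alpha_{K'}|\le C\theta^p$ on $A_K(B)$. An affine function bounded by $c$ on $B$ has coefficients of $\ell_1$-norm at most $(d+1)c$. The root function and these differences therefore satisfy the constraints of the affine blocks. On the cell of a leaf $K$ they sum to $\alpha_K$.

At a leaf, Lemma 3.2 gives $(f-\alpha_K)\circ A_K=\alpha+\Gamma_Kg$ on $B$, where we may assume $g(0)=0$. Then $|\alpha|\le2\Gamma_K$ on $B$, so $\alpha$ can be added to the affine block of depth $T$. Lemma 3.4 represents $\Gamma_Kg$ in the remaining blocks with error at most $2^{1-I}\Gamma_K$. □

## 4.2 Sample size and run time

The Rademacher complexity of $\mathcal H$ on $x_1,\dots,x_N$ is $\mathbb E\sup_{f\in\mathcal H}N^{-1}\sum_n\xi_nf(x_n)$, where the $\xi_n$ are independent uniform signs.

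**Lemma 4.2.** *On any $N$ points, the Rademacher complexity of $\mathcal H$ is at most*

$$\sum_\beta w_\beta\sqrt{\frac{2m^{p_\beta}\log(2J|\mathcal D_\beta|)}N}\ \le\ \frac{C(I+1)^C}{\sqrt N}\sum_{p=0}^T(\theta\sqrt m)^p.\tag{5}$$

*Proof.* We bound each block separately. For a fixed flow, the supremum over $c$ puts all the allowed weight at each node on one signed dictionary element. The resulting value is linear in $\pi$, so it is maximized at a selection. The supremum is thus attained in a fixed set of at most $(2J|\mathcal D_\beta|)^{m^{p_\beta}}$ functions, each bounded by $w_\beta$.

Massart's lemma [20, Chapter 26] bounds the complexity of $n$ functions bounded by $w$ by $w\sqrt{2\log(n)/N}$. This gives the first expression, and Lemma 3.4 gives the second. □

Lemmas 4.1 and 4.2 now yield the main theorem.

**Theorem 4.3.** *Fix $d$ and $k$. In each of the following cases there is an algorithm whose output satisfies (1) with probability at least $1-\delta$, for every distribution.*

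1. *For $d\le3$, it uses $O(\Lambda^2\log(2/\delta))$ examples and time $\mathrm{poly}(\Lambda,\log(2/\delta))$.*
2. *For $d\ge4$, $a\in[0,2]$ and $\eta>0$, it uses*
$$O\big(\Lambda^{\frac d2-\frac{a(d-4)}4+\eta}+\Lambda^2\log(2/\delta)\big)$$
*examples and time $\mathrm{poly}(\Lambda,\log(2/\delta))\exp(O(\Lambda^a))$.*

*The predictor can be evaluated within the same time bound.*

*Proof.* In the first case set $a=0$. Let $I\ge0$ be the largest integer with $4^I(I+1)^{C_1}\le\Lambda^a$. Let $T\ge0$ be the smallest integer with $C_2\theta^T2^{-I}\le\epsilon/2$. Then

$$\theta^{-T}\le C\Lambda^{1-a/2}(\log\Lambda)^C.\tag{6}$$

The algorithm minimizes the empirical risk over $\mathcal H$ to accuracy $\epsilon/4$. The tree has at most $(Jm)^{T+1}=\mathrm{poly}(\Lambda)$ nodes, and the dictionaries can be listed in time $\exp(O(\Lambda^a))$. Hence (4) gives a convex program that can be solved in the stated time.

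By the standard Rademacher bound [20, Chapter 26], applied to $\ell(f(x),y)-\ell(0,y)$, with probability at least $1-\delta$ the risk of the output exceeds the best risk in $\mathcal H$ by at most

$$\epsilon/4+4\mathcal R+C\sqrt{\log(2/\delta)/N},$$

where $\mathcal R$ is the bound in (5). In view of Lemma 4.1, it remains to make $\mathcal R\le\epsilon/32$.

For $d\le3$, choose $h$ so small that $\theta\sqrt m=C_0^{3/2}h^{2-d/2}\le1/2$. Since $I=0$, we obtain $\mathcal R\le C/\sqrt N$.

For $d\ge4$, choose $h$ so small that $m\le\theta^{-(d+\eta)/2}$. Then $\theta\sqrt m\le\theta^{-(d-4+\eta)/4}$, and (5) and (6) give

$$N\mathcal R^2\le C(\log\Lambda)^C\,\Lambda^{(1-a/2)(d-4+\eta)/2}.$$

Since $2+(1-a/2)(d-4)/2=s(a)$, a sample of size $C\Lambda^{s(a)+\eta}$ suffices. □

For $d=k=1$ we have $\Lambda^2=L^4/\epsilon^2$, which recovers [18, Theorem 4.10].

**Example 4.4.** For $d=8$ we have $s(a)=4-a$. The bound in [21] is $\tilde O(\Lambda^6)$ examples. Theorem 4.3 gives $\Lambda^{4+\eta}$ examples in polynomial time, $\Lambda^{3.5+\eta}$ in time $\exp(O(\sqrt\Lambda))$, and $\Lambda^{3+\eta}$ in time $\exp(O(\Lambda))$.

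# 5 Optimality of the Trade-off

For $d\le4$ the exponent $2$ cannot be lowered, whatever the run time. In this chapter we assume $d\ge5$. We first state the results and then construct the hard networks.

## 5.1 Statement of the results

We use a version of the statistical query model [16, 11] that accounts for both data and computation. An *$(N,Q)$-algorithm* adaptively makes at most $Q$ queries $(\phi,\lambda)$. Here $\phi(x,y)\in[0,1]$ and $\lambda\ge1$, and the queries must satisfy $\sum e^{-\lambda}\le1$ for every sequence of answers. With $p=\mathbb E\phi(x,y)$, the answer may be any number within

$$\sqrt{\lambda p/N}+\lambda/N$$

of $p$. Up to constants, these are the error bars that Bernstein's inequality and a union bound give for fixed queries on $N$ examples. The choice $\lambda=\log Q$ corresponds to the usual oracle $\mathrm{VSTAT}(N/\log Q)$.

**Theorem 5.1.** *Let $d\ge5$, $a\in[0,2]$ and $\eta>0$.*

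1. *For every $k$, some $(N,Q)$-algorithm with $N=O(\Lambda^{s(a)+\eta})$ and $Q=\mathrm{poly}(\Lambda)\exp(O(\Lambda^a))$ achieves (1).*
2. *There are $k_0$ and $a'>a$ such that for $k\ge k_0$ and large $\Lambda$, no $(N,Q)$-algorithm with $N\le\Lambda^{s(a)-\eta}$ and $Q\le\exp(\Lambda^{a'})$ achieves (1) with probability $2/3$ for all distributions. This holds for the absolute loss and noise-free labels.*

At the polynomial-time endpoint we can treat all algorithms. We use the Learning with Errors (LWE) assumption [19], with polynomial modulus and short secrets [1].

**Assumption.** For every constant $c$ there are an efficiently computable modulus $\kappa^c\le q\le\mathrm{poly}(\kappa)$ and an efficiently samplable distribution $\chi$ on $\mathbb Z\cap[-\kappa,\kappa]$ with the following property. Let $s\sim\chi^\kappa$, let the $v_i$ be uniform in $\mathbb Z_q^\kappa$, and let $e_i\sim\chi$, all independently. Then no probabilistic polynomial-time algorithm distinguishes polynomially many pairs $(v_i,\langle v_i,s\rangle+e_i\bmod q)$ from uniform pairs with non-negligible advantage.

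**Theorem 5.2.** *Assume LWE, and let $d\ge5$, $k\ge3$ and $\eta>0$. No algorithm with training and evaluation time $\mathrm{poly}(\Lambda)$ achieves (1) with probability $2/3$ for all distributions from $O(\Lambda^{d/2-\eta})$ examples. This holds for the absolute loss and noise-free labels.*

## 5.2 Networks with highly independent values

A function on a finite subset of the cube has *cost $c$ at depth $k$* if it is the restriction of an element of $cV_k$. Costs are subadditive and do not increase with depth. We use two further rules, each of which adds one layer.

- Let $H$ be continuous and piecewise linear on an interval containing the range of $f$, with at most $n$ pieces and slopes bounded by $S$ in absolute value. Then the cost of $H\circ f$ is at most $2nS$ times that of $f$. To see this, use one rectifier for each piece.
- If $\chi\in\{-1,1\}$ and $g\in[-1,1]$, then $\chi g=|\chi+g|-1$. The cost of the product is therefore at most twice the sum of the two costs.

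We obtain independent values by multiplying random table entries along an expander, following Siegel [22]. The expander is that of Guruswami, Umans and Vadhan [15, Theorem 3.3], whose result is as follows. Let $E$ be irreducible of degree $n$ over $\mathbb F_q$. For a polynomial $z$ of degree less than $n$ and $\xi\in\mathbb F_q$, put

$$P_\xi(z)=\big((z^{b^i}\bmod E)(\xi)\big)_{i=0}^{u-1}\in\mathbb F_q^u .$$

Then every set $S$ of at most $b^u$ such polynomials satisfies

$$\big|\{(\xi,P_\xi(z)):\xi\in\mathbb F_q,\ z\in S\}\big|\ge\big(q-(n-1)(b-1)u\big)|S|.\tag{7}$$

If $q$ and $b$ are powers of two, each $P_\xi$ is linear over $\mathbb F_2$.

**Lemma 5.3.** *Fix integers $r,u\ge1$ and let $\mu=2r+u(d-4)/(2d)+5$. For every sufficiently large power of two $b$, there are a set $G\subset[0,1]^d$ of $b^{dr}$ points containing the origin and a random function $F:G\to\{-1,1\}$ with two properties. Any $b^u$ of its values are independent and uniform. With probability at least $0.99$, it has cost $b^\mu$ at depth $r+3$.*

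*Proof.* Constants may depend on $d,r,u$. Write $b=2^w$ and

$$G=\Big\{\sum_{l=1}^r(2b)^{-l}a_l:\ a_l\in\{0,\dots,b-1\}^d\Big\}.$$

We identify $G$ with $\mathbb F_2^{wdr}$ through the bits of $a_1,\dots,a_r$.

Let $n=dr$ and let $q$ be a power of two with $2nub<q\le4nub$. Embed $G$, linearly over $\mathbb F_2$, in the polynomials of degree less than $n$. Choose independent uniformly random tables $\Theta_\xi:\mathbb F_q^u\to\{-1,1\}$ and put

$$F=\prod_{\xi\in\mathbb F_q}\Theta_\xi\circ P_\xi .$$

By (7), a nonempty set $S$ of at most $b^u$ points uses more than $q|S|/2$ table entries. Some entry is thus used exactly once, so $\mathbb E\prod_{x\in S}F(x)=0$. This proves independence.

*Reading bits.* In each coordinate, the first $l$ digits are constant on $b^l$ intervals, separated by gaps of length at least $(2b)^{-l}/2$. By the first rule, each bit of $a_l$ has cost $Cb^{2l}$ at depth one. A parity of bits of $a_1,\dots,a_l$ is a function of their sum, so it has cost $Cw^2b^{2l}$ at depth two.

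*Reading a table.* Fine digits are expensive, so we arrange to use them with small total weight. Fix $\xi$. Let $U$ be the space of $\mathbb F_2$-linear functionals on $G$ that factor through $P_\xi$. Let $U_l$ be the subspace of those that depend only on $a_1,\dots,a_l$, and put $\rho_l=2^{(\dim U-\dim U_l)/2}$. Then

$$\rho_l\le q^{u/2}\qquad\text{and}\qquad\rho_l\le b^{d(r-l)/2}.\tag{8}$$

Choose a basis of $U$ adapted to $\{0\}=U_0\subset\dots\subset U_r=U$. In these coordinates, $\Theta_\xi\circ P_\xi$ is a uniformly random sign function.

For each $l$, expand this function in the characters of the coordinates outside $U_l$. Each coefficient is a function of the coordinates in $U_l$, and each of its values is an average of $\rho_l^2$ independent signs. There are $b^{O(1)}$ such values over all $\xi$ and $l$. By Hoeffding's inequality, with probability at least $0.99$ every one of them is bounded by the corresponding $w/\rho_l$. Assume this event.

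Multiply the coefficients by $\rho_l/w$ and call the results the functions of level $l$. They take values in $[-1,1]$. Those of level $0$ are constants, and the one of level $r$ is $w^{-1}\Theta_\xi\circ P_\xi$. Every function of level $l$ has the form

$$\frac{\rho_l}{\rho_{l-1}}\sum_\chi\chi\,g_\chi ,$$

where the $g_\chi$ have level $l-1$ and $\chi$ ranges over $(\rho_{l-1}/\rho_l)^2$ parities of bits of $a_1,\dots,a_l$. By the second rule, the functions of level $l$ have cost $c_l$ at depth $l+2$, where $c_0=0$ and

$$\rho_lc_l\le2\rho_{l-1}\big(c_{l-1}+Cw^2b^{2l}\big).$$

Hence $c_r\le Cw^2\max_l\rho_{l-1}b^{2l}$. By (8),

$$\rho_{l-1}b^{2l}=\rho_{l-1}^{1-4/d}\cdot\rho_{l-1}^{4/d}b^{2l}\le q^{u(d-4)/(2d)}\,b^{2r+2}.$$

Finally, $F$ is a function of the sum of its $q$ factors. By the first rule it has cost $2q^2wc_r$ at depth $r+3$. Since $q\le Cb$, this is at most $Cw^3b^{\mu-1}\le b^\mu$. □

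## 5.3 Proof of Theorem 5.1

We again take $R=1$.

*Upper bound.* We use the class $\mathcal H$ of Theorem 4.3 and estimate gradients by queries, as in [12]. Replace $\ell$ by its Moreau envelope with parameter $\epsilon/10$. This changes the loss by at most $\epsilon/20$, and the new derivative $\ell'$ is bounded by one and $(10/\epsilon)$-Lipschitz.

Run the Frank–Wolfe iteration $f\leftarrow(1-\gamma)f+\gamma f'$, where $f'\in\mathcal H$ minimizes an estimate of $\mathbb E[\ell'(f(x),y)f'(x)]$. Suppose this estimate has error at most $\zeta$ uniformly over $\mathcal H$. Then the excess smoothed risk $\Delta$ over $\mathcal H$ satisfies

$$\Delta_{\rm new}\le(1-\gamma)\Delta+2\gamma\zeta+C\gamma^2/\epsilon .$$

If $\zeta\le\epsilon/20$ and $\gamma$ is a small multiple of $\epsilon^2$, then $\Delta\le\epsilon/4$ after $\mathrm{poly}(\Lambda)$ steps. Lemma 4.1 then gives (1).

To form the estimate, multiply each function $\mathbf 1_{X_K}\cdot(\phi\circ A_K^{-1})$ in (4) by $\ell'(f(x),y)$, and query the positive and negative parts. In block $\beta$ use $\lambda_\beta=\log|\mathcal D_\beta|+C\log\Lambda$, so that $\sum e^{-\lambda}\le1$ over the whole run. The queried means are at most $\Pr(x\in X_K)$. Since flows are mixtures of selections, the Cauchy–Schwarz inequality gives

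$$\zeta\le2\sum_\beta w_\beta\Big(\sqrt{m^{p_\beta}\lambda_\beta/N}+m^{p_\beta}\lambda_\beta/N\Big).$$

By (6), $m^{p_\beta}\lambda_\beta\le C\Lambda^{s(a)+\eta/2}(\log\Lambda)^C\le N$, so the square root dominates. Thus $\zeta\le C\sqrt{\log\Lambda}\,\mathcal R$, which is at most $\epsilon/20$ for $N=C\Lambda^{s(a)+\eta}$.

*Lower bound.* The parameters of Lemma 5.3 satisfy

$$\frac{dr}\mu=s\Big(\frac u\mu\Big)-\frac{5d}{2\mu}.$$

As $r,u\to\infty$, the ratio $u/\mu$ can approach any point of $(0,2d/(d-4))$. We can therefore fix $r,u$ with $u/\mu>a$ and $dr/\mu>s(a)-\eta$. Take $k_0=r+3$ and $a<a'<u/\mu$.

Let $b$ be the largest power of two with $b^\mu\le\Lambda/4$. Put $\tau=b^{-\mu}\ge4\epsilon$, $M=|G|$ and $t=b^u$. For large $\Lambda$ we have $N\le M/60$ and $Qe^{-t}\le0.01$. Let $x$ be uniform on $G$ and let $y=\tau F(x)$. With probability at least $0.99$, these labels are computed by a network in the class.

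Fix the randomness of the algorithm. Answer each query by its mean $p_0$ under independent uniform labels $\pm\tau$. The resulting queries and output do not depend on $F$. The true mean of a query satisfies

$$p-p_0=\frac1M\sum_{x\in G}F(x)v_x,\qquad v_x=\frac{\phi(x,\tau)-\phi(x,-\tau)}2,\qquad\sum_xv_x^2\le Mp_0 .$$

For even $j\le t$, independence and Khintchine's inequality give $\mathbb E(p-p_0)^j\le(jp_0/M)^{j/2}$. Take $j=\min(t,2\lceil3\lambda\rceil)\le8\lambda$. Except with probability $e^{-j}$,

$$|p-p_0|\le e\sqrt{jp_0/M}\le\sqrt{\lambda p_0/N}.$$

Using $p_0\le p+|p-p_0|$, we obtain $|p-p_0|\le\sqrt{\lambda p/N}+\lambda/N$. All answers are therefore legal, except with probability at most $\sum e^{-6\lambda}+Qe^{-t}\le0.02$.

Let $\bar f$ be the output clipped to $[-\tau,\tau]$. The risk of the output is at least $\tau-M^{-1}\sum_xF(x)\bar f(x)$. By Chebyshev's inequality this is at least $\tau/2>\epsilon$, except with probability $4/M$.

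Averaging over $F$, we find a network on which the algorithm fails with probability at least $0.9$, against the oracle that returns $p_0$ whenever this is legal. □

## 5.4 Proof of Theorem 5.2

We use the rounded matrix products of Banerjee, Peikert and Rosen [4]. The point is that their cost does not depend on the modulus.

Take $L=1$. Let $n=\kappa^r$ for a large constant $r$, and take $q\ge\kappa^{2d+1}n^d$. Identify $j\in\{0,\dots,n-1\}^d$ with the input $j/n$. Choose independent uniform row vectors $v_{j_1}\in\{0,\dots,q-1\}^\kappa$ and independent matrices $S_{i,j_i}\sim\chi^{\kappa\times\kappa}$ for $i=2,\dots,d$. With products taken over the integers, put

$$Z(j)=q^{-1}\big(v_{j_1}S_{2,j_2}\cdots S_{d,j_d}\big)_1,\qquad Y(j)=\lfloor4Z(j)\rfloor\bmod4 .$$

*The table $Y$ is pseudorandom.* Define

$$v_{j_1\dots j_i}=v_{j_1\dots j_{i-1}}S_{i,j_i}+e_{j_1\dots j_i}\bmod q,$$

with fresh errors from $\chi^\kappa$. If the vectors at stage $i-1$ are independent and uniform, each column of each $S_{i,j_i}$ is the secret of an LWE instance. A hybrid argument over the stages and columns shows that the last stage is indistinguishable from uniform.

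Modulo $q$, the first coordinate of $v_{j_1\dots j_d}$ is within $d\kappa^{2d}$ of $qZ(j)$. With probability $1-O(1/\kappa)$, a uniform table of $n^d$ residues has no entry this close to a multiple of $q/4$. This event can be tested efficiently, so it has probability $1-o(1)$ for the noisy table as well. On this event, rounding the noisy table gives $Y$. Thus every polynomial-time test has advantage $o(1)$ in distinguishing $Y$ from a uniform table.

*The network.* The function $Z$ is a sum of $\kappa^{d-1}$ products $g_1(j_1)\cdots g_d(j_d)$, where $g_1\in[0,1]$ and the other factors are integers in $[-\kappa,\kappa]$. Each product equals

$$\sum_{c_2,\dots,c_d=-\kappa}^{\kappa}c_2\cdots c_d\;\sigma\Big(g_1(j_1)-\sum_{i=2}^d\mathbf 1\{g_i(j_i)\ne c_i\}\Big).$$

Any function of one coordinate that is bounded by one has cost $4n^2$ at depth one. So $Z$ has cost $n^2\kappa^{O(1)}$ at depth two.

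Let $H$ be $1$-periodic, equal to $1$ on $[0,\frac14]$, equal to $-1$ on $[\frac12,\frac34]$, and linear in between. Since $|Z|\le\kappa^{2d}$, the function $H\circ Z$ has cost $n^2\kappa^{C}$ at depth three, where $C$ depends only on $d$. Put $\tau=(n^2\kappa^C)^{-1}$ and $\epsilon=\tau/4$. Let $x$ be uniform on the points with $Y(j)\in\{0,2\}$, and let $y=\tau(1-Y(j))$. The network $\tau H\circ Z$ lies in the class and has risk zero.

*The reduction.* We have $\Lambda=4n^{2+C/r}$, so for large $r$ the supposed learner uses $o(n^d)$ examples. Given a table, we run the learner on the associated distribution and compare the sign of its output with every label. This takes time $\mathrm{poly}(\kappa)$.

For the table $Y$, the fraction of wrong signs is at most $1/4$ with probability at least $2/3-o(1)$. For a uniform table, the support has at least $n^d/3$ points with probability $1-o(1)$. Given the support, the unseen labels are independent uniform signs, so the fraction of wrong signs exceeds $1/3$ with probability $1-o(1)$. This contradicts the pseudorandomness of $Y$. □

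# 6 Discussion

The guarantee of [18] extends to every fixed depth and to inputs of dimension two and three. In dimension four it holds with an arbitrarily small loss in the exponent. From dimension five onward, assuming LWE, polynomial time and sample size $\Lambda^2$ are incompatible for three or more hidden layers. Theorems 4.3 and 5.1 give the rate at which computation can replace data.

The results concern exponents. The number of templates is very large, and we do not claim that the algorithm is practical or polynomial in $d$.

For $a>0$ the lower bound is restricted to statistical queries, and its depth $k_0$ grows as $\eta$ decreases. As with parities, the noise-free instances of Lemma 5.3 can be solved by linear algebra outside that model. It remains open to prove the subexponential lower bound from a standard cryptographic assumption, and to find the exact trade-off at a given small depth such as $k=2$.

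# References

[1] Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.

[2] Arya, S., da Fonseca, G. D. and Mount, D. M. (2017). Optimal approximate polytope membership. *SODA*.

[3] Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research* **18**.

[4] Banerjee, A., Peikert, C. and Rosen, A. (2012). Pseudorandom functions and lattices. *EUROCRYPT*.

[5] Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* **17**.

[6] Caffarelli, L. A. (1996). Boundary regularity of maps with convex potentials II. *Annals of Mathematics* **144**.

[7] Carl, B., Kyrezi, I. and Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society* **60**.

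[8] Chen, S., Gollakota, A., Klivans, A. and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.

[9] Daniely, A., Linial, N. and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *Advances in Neural Information Processing Systems* **26**.

[10] Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. arXiv:2101.08303.

[11] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM* **64**.

[12] Feldman, V., Guzmán, C. and Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.

[13] Goel, S., Kanade, V., Klivans, A. and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. *COLT*. arXiv:1611.10258.

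[14] Golowich, N., Rakhlin, A. and Shamir, O. (2018). Size-independent sample complexity of neural networks. *COLT*.

[15] Guruswami, V., Umans, C. and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* **56**.

[16] Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**.

[17] Liautaud, P., Gaillard, P. and Wintenberger, O. (2024). Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363.

[18] de Mol, J. (2016). Analysis of Deep Learning Models: Approximation properties and improper learning. Master's thesis, Leiden University.

[19] Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM* **56**.

[20] Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

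[21] Siahkamari, A., Gangrade, A., Kulis, B. and Saligrama, V. (2020). Piecewise linear regression via a difference of convex functions. *ICML*. arXiv:2007.02422.

[22] Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM Journal on Computing* **33**.

[23] Zhang, Y., Lee, J. D. and Jordan, M. I. (2015). $\ell_1$-regularized neural networks are improperly learnable in polynomial time. arXiv:1510.03528.

[24] Zhang, Y., Lee, J. D., Wainwright, M. J. and Jordan, M. I. (2015). Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
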